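# Uncomputable Policy Radii in Networked LQR with a Hidden Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

In networked MDPs with a hidden global mode, local critics and their Taylor coefficients decay exponentially with graph distance. We ask whether good policies are local too. We study switched linear–quadratic regulation on a ring of scalar agents, with nearest-neighbor dynamics and static linear gains. When the mode is observed, a policy radius of $O(\log(1/\epsilon))$ suffices for accuracy $\epsilon$. When it is hidden, a system with four modes already has optimality gap $\Theta(\kappa^{-2})$ at radius $\kappa$, and $\Theta(\kappa^{-1})$ among circulant gains. Over all systems with uniformly contractive closed loops, the radius needed for accuracy $\epsilon$ is finite, but it grows faster than every computable function of $1/\epsilon$. Moreover, no algorithm approximates the optimal cost per agent of a large ring. The proof embeds two-player nonlocal games in switched LQR, so that the policy radius plays the role of the dimension of an entangled state, and then applies $\mathrm{MIP}^*=\mathrm{RE}$.

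## 1 Introduction

Scalable reinforcement learning on networks truncates two objects, the critic and the policy. The first truncation is justified by the exponential decay of local $Q$-functions (Qu et al., 2022). Chikhi et al. (2026) extend this decay to the Taylor coefficients of the critic. They also allow an unobserved global context, which affects every agent but carries no physical information between agents. Their example is switched linear–quadratic regulation (LQR) on a ring. They optimize mode-blind affine policies of a fixed radius, and measure the gap to a reference value computed over circulant gains, which they note is only a bound on the optimum. This comparison raises a question: *how large must the policy radius be for the gap to close?*

Without switching, the answer is well understood. Spatially invariant plants have spatially invariant optimal controllers with exponentially decaying kernels (Bamieh et al., 2002). On graphs of subexponential growth, truncating the optimal gain at radius $\kappa$ loses an amount exponentially small in $\kappa$ (Shin et al., 2023). Related decay results are given by Zhang et al. (2022) and Zhou and Matias (2026). A Riccati description of the optimum remains available when the mode is observed (Costa et al., 2005), but is lost for mode-blind gains.

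Known obstructions are of a different kind. Several static design problems are NP-hard (Blondel and Tsitsiklis, 1997), but they are decidable at each size. Undecidability in the limit of large systems is known for spectral gaps (Cubitt et al., 2015). Entanglement has been studied in decentralized control as a physical resource (Deshpande and Kulkarni, 2022), whereas our plants and controllers are classical. We know of no earlier bound on the policy radius needed by mode-blind gains.

**Our contribution.** We show that a hidden mode preserves critic locality and destroys policy locality. Two alternating modes push the gain toward a multiple of a symmetric matrix $X$ with $X^2=I$, without preferring any particular one. Rare additional modes then choose among these matrices. Two additional modes already reduce the convergence rate to a polynomial (Theorem 1). With more modes, the choice encodes a quantum strategy for an arbitrary nonlocal game (Theorem 2). The theorem of Ji et al. (2020) then rules out every computable rate (Theorem 3). Table 1 places these results beside earlier ones.

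**Table 1:** Locality results for networked control.

| | Bamieh et al. | Shin et al. | Chikhi et al. | This paper |
|---|---|---|---|---|
| Hidden global mode | – | – | ✓ | ✓ |
| Truncated object | Gain | Gain | Critic | Gain |
| Decay with the radius | Exponential | Exponential | Exponential | No computable rate |
| Circulant gains suffice on a ring | ✓ | Not studied | Used as reference | Not in general |

## 2 Problem Setting

There are $N$ scalar agents on the ring $\mathbb Z_N$, and $U$ denotes the shift $Ue_j=e_{j+1}$. A *system* $\Sigma$ consists of a finite Markov chain $(\sigma_t)$, with its initial law, and two matrices $A^{(\sigma)},B^{(\sigma)}$ for each mode. These matrices are real combinations of $U^{-1},I,U$ whose coefficients do not depend on $N$. The dynamics are
$$s_{t+1}=A^{(\sigma_t)}s_t+B^{(\sigma_t)}a_t+\varepsilon_t,$$
where $s_0,\varepsilon_0,\varepsilon_1,\dots$ are independent $\mathcal N(0,I_N)$ vectors, independent of the chain. We keep the reward $-(3s_i^2+a_i^2)$ and the discount $\gamma=3/4$ of the benchmark of Chikhi et al. (2026). A system is *algebraic* if its coefficients and probabilities are algebraic numbers, so that it can be given to an algorithm.

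A *gain* is a real $N\times N$ matrix $F$, used as $a_t=Fs_t$. It has *radius* $\kappa$ if $F_{ij}=0$ whenever agents $i$ and $j$ are more than $\kappa$ apart. Since the dynamics are centered, offsets and independent exploration noise only add cost, and we omit them.

Write $\tau$ for the normalized trace, $\|Y\|_2^2=\tau(Y^*Y)$, and $\|Y\|$ for the operator norm. With $M_t=A^{(\sigma_t)}+B^{(\sigma_t)}F$, the discounted cost per agent is
$$C_N(F)=\sum_{0\le u\le t}\gamma^t\,\mathbb E\,\mathcal Q(M_{t-1}\cdots M_u),\qquad \mathcal Q(Y):=3\|Y\|_2^2+\|FY\|_2^2, \tag{1}$$
where the empty product is $I$.

**Assumption 1 (Uniform contraction).** The absolute values of the coefficients sum to at most $4/5$ for each $A^{(\sigma)}$, and to at most $1$ for each $B^{(\sigma)}$. Optimization is over *admissible* gains, those with $\|F\|\le1/8$.

Every admissible closed loop thus has $\|M_t\|\le0.925$. Let $C_N^\star$ be the least cost of an admissible gain, and let $C^\star_{N,\kappa}$ be the least cost of one with radius $\kappa$. Define
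$$\operatorname{gap}_\Sigma(\kappa):=\sup_N\,(C^\star_{N,\kappa}-C_N^\star),\qquad \kappa^\star(\epsilon):=\inf\{\kappa:\operatorname{gap}_\Sigma(\kappa)\le\epsilon\text{ for every }\Sigma\}.$$
Since $12\le C_N^\star\le C_N(0)<24$, absolute and relative gaps are equivalent.

The familiar forms of locality hold throughout this class.

**Proposition 1.** *There are absolute constants $c,K>0$ such that the following hold for every system and every $N$.*

*(a) Under an admissible gain of radius $\kappa$, the local critic $Q_i(\sigma,s,a)$ is a quadratic form in $(s,a)$ plus a constant. Each second derivative involving an agent at distance $d$ from $i$ is at most $K\gamma^{d/(1+\kappa)}$ in absolute value.*

*(b) If gains may depend on $\sigma_t$ and have any norm, then circulant gains of radius $\kappa$ come within $Ke^{-c\kappa}$ of the optimal cost.*

Part (a) is Lemma 1 of Chikhi et al. (2026) in our setting, and part (b) follows the analytic continuation argument of Bamieh et al. (2002). They serve as controls: the failures below come from hiding the mode.

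## 3 Four Modes Break Exponential Locality

Let $\Sigma^0$ have the two modes $(A,B)=(\tfrac45I,\pm\tfrac9{10}I)$, which alternate from a uniformly random start. Write $C^0$ for its cost. By an *involution* we mean a real symmetric matrix $X$ with $X^2=I$. Put $X(F):=\operatorname{sgn}(F+F^\top)$, with $\operatorname{sgn}0=1$.

**Lemma 1 (Double well).** *There are algebraic numbers $\lambda\in(0,1/8)$ and $c_0$, and an absolute constant $c>0$, such that $C^0(\lambda X)=c_0$ for every involution $X$, and*
$$C^0(F)\ge c_0+c\,\|F-\lambda X(F)\|_2^2\qquad\text{for every gain }F,\text{ admissible or not.}$$

Numerically, $\lambda\approx0.106$. The agents of $\Sigma^0$ do not interact, and every involution is equally good, whatever its radius.

We break the tie with a rare event. Call $(A,B)=(0,0)$ the *null mode*. The four-mode system runs $\Sigma^0$ with probability $1-\eta$. Otherwise, it uses the mode $(\tfrac25(U+U^{-1}),\,I)$ at time $0$ and the null mode afterwards.

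**Theorem 1 (Polynomial rates).** *For every sufficiently small $\eta>0$ there are $c,K>0$ such that the four-mode system satisfies*
$$c\kappa^{-2}\le C^\star_{N,\kappa}-C_N^\star\le K\kappa^{-2}$$
*for every $\kappa\ge1$ and every sufficiently large even $N$. Among admissible circulant gains of radius $\kappa$, the least excess cost lies between $c\kappa^{-1}$ and $K\kappa^{-1}$.*

The optimal gain is circulant here, but its symbol jumps between the two wells. A circulant gain of finite radius must cross the barrier between them. A gain of period two can instead rotate through other involutions, which squares the gap. The mechanism resembles the slow decay of spectral projectors in gapless systems (Benzi et al., 2013) and the dimerization of Peierls (1955). Periodicity in time is also known to help against plant uncertainty (Khargonekar et al., 1985).

## 4 Nonlocal Games inside Switched LQR

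### 4.1 Programming the cost

For an involution $X$, let $P^\pm=(I\pm X)/2$. Under the gain $\lambda X$, the four modes
$$(2\lambda U,0),\qquad(2\lambda U^{-1},0),\qquad(\lambda I,I),\qquad(\lambda I,-I)$$
have closed loops equal to $2\lambda$ times the *letters* $U,U^{-1},P^+,P^-$. A *schedule* is a finite sequence of these modes and the null mode, followed by the null mode forever. A finitely supported law on schedules defines a system, whose chain records the schedule and the position in it.

**Lemma 2 (Schedules).** *Let $\Phi(X,U)$ be a finite rational combination of terms $\|w\|_2^2$, where each $w$ is a product of at least two letters. One can compute an algebraic system $\Sigma^1$ and numbers $c_1$ and $\theta,K>0$ such that, for every $N$ and every involution $X$, the cost of $\Sigma^1$ satisfies*
$$C^1(\lambda X)=c_1-\theta\,\Phi(X,U).$$
*Moreover, $C^1(F)\ge C^1(\lambda X)-K\sqrt\delta$ for every gain $F$ with $\delta:=\|F-\lambda X\|_2\le1$.*

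The coefficients of $\Phi$ may have either sign, although all terms of (1) are nonnegative.

### 4.2 The game functional

A *game* $G$ has a rational distribution $\mu$ on questions $(x,y)\in[m]^2$, answers $\mathsf a,\mathsf b\in\{\pm1\}^r$, and a predicate $D(x,y,\mathsf a,\mathsf b)\in\{0,1\}$. Let $\operatorname{val}_n(G)$ be the largest winning probability of two players who share a state in $\mathbb C^n\otimes\mathbb C^n$ and apply local POVMs. It is nondecreasing in $n$.

A *perfect tracial strategy* of dimension $n$ consists of projective measurements $(\Pi^x_{\mathsf a})_{\mathsf a}$ and $(\Xi^y_{\mathsf b})_{\mathsf b}$ on $\mathbb C^n$ such that $\Pi^x_{\mathsf a}\Xi^y_{\mathsf b}=0$ whenever $\mu(x,y)>0$ and $D(x,y,\mathsf a,\mathsf b)=0$.

Put $\ell=4mr+3$. Label the $2mr$ odd integers in $[3,\ell-2]$ as $k(x,j)$ and $k'(y,j)$, for $x,y\in[m]$ and $j\in[r]$. Given an involution $X$ and an orthogonal matrix $V$ of the same size, set $P_k^\pm=V^{-k}P^\pm V^k$ and
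$$L^x_{\mathsf a}=\prod_{j=1}^rP^{\mathsf a_j}_{k(x,j)},\qquad W=P_2^-P_1^+P_0^+,\qquad R^y_{\mathsf b}=\prod_{j=1}^rP^{\mathsf b_j}_{k'(y,j)}.$$
The game functional is
$$\Phi(X,V):=\sum_{x,y,\mathsf a,\mathsf b}\mu(x,y)\,\bigl(2D(x,y,\mathsf a,\mathsf b)-1\bigr)\,\|L^x_{\mathsf a}WR^y_{\mathsf b}\|_2^2. \tag{2}$$
The matrix $W$ acts as the shared state. The modes before it carry one player's measurement, and the modes after it carry the other's. Passing between matrix traces and quantum correlations is standard (Junge et al., 2011; Fritz, 2012). The difficulty here is to produce the whole game from one gain and one shift.

**Lemma 3 (Strategies and involutions).**

*(a) If $X,V$ are $n\times n$ and $\Phi(X,V)>0$, then $\operatorname{val}_n(G)>1/2$.*

*(b) If $G$ has a perfect tracial strategy of dimension $n$, then for all large $N$ there is an involution $X$ of radius $Kn$ with $\Phi(X,U)\ge3/(4\ell)$. Here $K$ is computable from $G$.*

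Mixing $\Sigma^0$ with a small probability of $\Sigma^1$ gives the following correspondence.

**Theorem 2 (Radius is entanglement dimension).** *From a game $G$ one can compute an algebraic system $\Sigma_G$, numbers $c_G$ and $\epsilon_G>0$, and an integer $K_G$ with these properties.*

*(a) If $G$ has a perfect tracial strategy of dimension $n$, then for all large $N$ some admissible gain of radius $K_Gn$ costs at most $c_G-3\epsilon_G$.*

*(b) If, for some $N$, a gain of radius $\kappa$ and any norm costs at most $c_G-\epsilon_G$, then $\operatorname{val}_{K_G(\kappa+1)}(G)>1/2$.*

*(c) Every circulant gain, of any radius and norm, costs more than $c_G-\epsilon_G$.*

For the game that always accepts, the gain constructed in (a) is diagonal. Hence a fully decentralized gain can beat every circulant gain by a margin independent of $N$.

## 5 The Worst-Case Policy Radius

We use one deep result.

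**Fact (Ji et al., 2020).** *There is a computable map from Turing machines $\mathcal M$ to games $G(\mathcal M)$ with the following properties. If $\mathcal M$ halts on the empty input, then $G(\mathcal M)$ has a perfect tracial strategy. Otherwise, $\operatorname{val}_n(G(\mathcal M))\le1/2$ for every $n$.*

Appendix B.4 translates their formulation into this one.

**Theorem 3 (Finite but uncomputable radius).**

*(a) For every $\epsilon>0$, $\kappa^\star(\epsilon)$ is finite. For every system, the limit $C^\star_\infty=\lim_NC_N^\star$ exists.*

*(b) For every computable $f:\mathbb N\to\mathbb N$, we have $\kappa^\star(1/n)>f(n)$ for all sufficiently large $n$.*

*(c) No algorithm, given an algebraic system $\Sigma$ and a rational $\epsilon>0$, outputs a radius $\kappa$ with $\operatorname{gap}_\Sigma(\kappa)\le\epsilon$.*

*(d) No algorithm, given the same input, approximates $C^\star_\infty$ to within $\epsilon$.*

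*Parts (b) and (c) remain true if the norm bound on gains is removed.*

By (a), local gains are always near-optimal, with a radius that depends only on the accuracy. By (b), this dependence exceeds every tower of exponentials. By (c), it does not help to let the bound depend on the number of modes, on their probabilities, or on any other computable feature of the system.

The chains we construct are reducible, but this is inessential. Restarting a chain with probability $h$ at each step changes the cost of every admissible gain by $O(h)$, uniformly in $N$. Theorem 3 therefore also holds, for admissible gains, over irreducible aperiodic chains.

## 6 Conclusion and limitations

A hidden mode separates the two kinds of locality used in scalable RL. Critics keep their exponentially decaying Taylor coefficients, while the radius of a near-optimal linear policy admits no computable bound.

Our results concern static linear and affine policies. Nonlinear or dynamic policies can estimate the mode and are not covered. In Theorem 3, the hard system changes with the accuracy, has many modes, and uses one-directional couplings. We do not know whether a single system can have an uncomputable optimal cost, or whether boundedly many modes suffice. We make no claim about the particular five-mode instance of Chikhi et al. (2026).

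## A Appendix

**Overview.** Appendix B.1 proves Proposition 1, and B.2 treats the double well and the four-mode system. Appendix B.3 proves the embedding of games, and B.4 proves Theorem 3. Theorem 3 does not depend on Theorem 1.

**Conventions.** The positive constants $c,K$ may change from line to line and never depend on $N$ or $\kappa$. We use two elementary facts.

*Telescoping.* If all factors have operator norm at most $\rho$, then
$$\|Y_1\cdots Y_k-Y_1'\cdots Y_k'\|_2\le\rho^{k-1}\sum_j\|Y_j-Y_j'\|_2.$$

*Cutting.* Split the ring into $j$ arcs, and let $V$ be the permutation that closes each arc into a cycle. Then $U$ and $V$ differ in at most $j$ columns, so
$$\|U-V\|_2^2\le2j/N. \tag{3}$$
On block-diagonal matrices, the functionals (1) and (2) are averages over the blocks, weighted by size.

## B Proofs of the Main-Text Results

### B.1 Proof of Proposition 1

(a) Condition on the modes. The state and the action of agent $i$ at time $t$ are each a linear form in $(s,a)$ plus centered noise. The form has Euclidean norm at most $2$ and involves only agents within distance $t(1+\kappa)$. The second derivatives of the expected reward at time $t$ are therefore bounded by an absolute constant, and those in the statement vanish when $t(1+\kappa)<d$. Summing the discounted tail proves (a).

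(b) The Fourier transform decouples the problem. Let $A_\sigma(\omega),B_\sigma(\omega)$ be the symbols. The coupled Riccati equations and optimal gains (Costa et al., 2005, Chapter 4) are
$$p_\sigma=3+\frac{\gamma|A_\sigma|^2m_\sigma}{1+\gamma|B_\sigma|^2m_\sigma},\qquad m_\sigma=\sum_{\sigma'}\Pr(\sigma'\mid\sigma)p_{\sigma'},\qquad f_\sigma=-\frac{\gamma\overline{B_\sigma}A_\sigma m_\sigma}{1+\gamma|B_\sigma|^2m_\sigma}.$$
Continue the trigonometric polynomials to a strip $|\operatorname{Im}\omega|\le c$. For a small absolute $c$, the continuation of $\gamma|A_\sigma|^2$ has modulus at most $0.49$, and that of $\gamma|B_\sigma|^2$ is within $1/600$ of $[0,\infty)$.

On the polydisc $\max_\sigma|p_\sigma-3|\le3$, the denominators then have modulus at least $0.99$. So the Riccati map preserves this polydisc and contracts it by a factor of at most $1/2$. Its fixed point, and hence each $f_\sigma$, is analytic and uniformly bounded on the strip.

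Truncating the Fourier series at degree $\kappa$ therefore changes each gain by at most $Ke^{-c\kappa}$ in operator norm. The optimal closed loops $A_\sigma/(1+\gamma|B_\sigma|^2m_\sigma)$ have modulus at most $4/5$. Telescoping in (1) proves the claim for $\kappa$ above an absolute constant. For smaller $\kappa$, use the zero gain. ∎

### B.2 The double well and the four-mode system

**Proof of Lemma 1.** Put $\alpha=\gamma(4/5)^2=0.48$ and $\beta=\gamma(9/10)^2=0.6075$. The chain is stationary and $\sum_u\gamma^u=4$. Grouping the products in (1) by the parity of their length gives
$$C^0(F)=4\sum_{k\ge0}\Bigl[(1+\alpha)\,\mathcal Q\bigl((\alpha-\beta F^2)^k\bigr)+\beta\,\mathcal Q\bigl(F(\alpha-\beta F^2)^k\bigr)\Bigr]. \tag{4}$$
At a complex scalar $z$, with $x=|z|^2$, this series equals
$$\phi(z)=\frac{n(x)}{1-|\alpha-\beta z^2|^2}=\frac{n(x)}{d(x)-4\alpha\beta(\operatorname{Im}z)^2},$$
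where $n(x)=4(3+x)(1+\alpha+\beta x)$ and $d(x)=1-(\alpha-\beta x)^2$. It is infinite when the denominator is not positive.

The logarithmic derivative of $n/d$ is
$$\frac1{3+x}+\frac{\beta}{1+\alpha+\beta x}-\frac{2\beta(\alpha-\beta x)}{d(x)}.$$
It is below $-0.01$ at $x=0$ and above $0.005$ at $x=1/64$. Let $\lambda^2$ be a zero between these points, and put $c_0=\phi(\lambda)$. The quadratic $n-c_0d$ has a double root at $\lambda^2$ and leading coefficient $4\beta+c_0\beta^2>0$. The denominator of $\phi$ is at most $1$, so
$$\phi(z)-c_0\ge(4\beta+c_0\beta^2)(|z|^2-\lambda^2)^2+4c_0\alpha\beta(\operatorname{Im}z)^2\ge c\operatorname{dist}(z,\{\pm\lambda\})^2.$$
The last step uses $\operatorname{dist}(z,\{\pm\lambda\})\le\bigl||z|-\lambda\bigr|+\sqrt2\,|\operatorname{Im}z|$.

Now put $F$ in complex Schur form, with diagonal $(z_j)$ and strictly triangular part $T$. Every polynomial $p$ satisfies $\|p(F)\|_2^2\ge N^{-1}\sum_j|p(z_j)|^2$, and for $p(z)=z$ the surplus is $\|T\|_2^2$. The series (4) is a nonnegative combination of such terms and includes $4\|F\|_2^2$. Hence
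$$C^0(F)-c_0\ge\frac cN\sum_j\operatorname{dist}(z_j,\{\pm\lambda\})^2+4\|T\|_2^2\ge c\,\|F-\lambda Y\|_2^2$$
for a Hermitian $Y$ with $Y^2=I$, diagonal in the Schur basis.

Minimizing $\|F-\lambda Y\|_2$ over all Hermitian $Y$ with $Y^2=I$ amounts to maximizing $\tau(Y(F+F^\top))$. Thus $X(F)$ is a minimizer. Finally, $C^0(\lambda X)=\tau(\phi(\lambda X))=c_0$ for every involution $X$. ∎

**Proof of Theorem 1.** Let $H=\frac25(U+U^{-1})$, with Fourier eigenvectors $v_\omega$ and eigenvalues $h_\omega=\frac45\cos\omega$. The cost is
$$C(F)=(1-\eta)C^0(F)+\eta\bigl[4\mathcal Q(I)+\gamma\mathcal Q(H+F)\bigr].$$
In Steps 1 and 2, the constants do not depend on $\eta$.

*Step 1: symmetric gains.* For real $|z|\le1/8$ and $|h|\le4/5$, put
$$\chi(z,h)=(1-\eta)\phi(z)+\eta(3+z^2)\bigl(4+\gamma(h+z)^2\bigr).$$
On $[0,1/8]$, the function $\phi$ has the unique minimizer $\lambda$, which is interior and nondegenerate. For small $\eta$, the function $\chi(\cdot,-|h|)$ therefore has a unique minimizer $\lambda_h$ on this interval, with uniformly quadratic growth. By the implicit function theorem, $\lambda_h\in[\lambda/2,1/8)$ is Lipschitz in $h$. Put $z_h=-\operatorname{sgn}(h)\lambda_h$.

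We have $\chi(z,h)=\chi(|z|,-|h|)+4\eta\gamma(3+z^2)(hz)_+$. So $\chi(z,h)-\chi(z_h,h)$ is comparable to $(|z|-\lambda_h)^2+\eta(hz)_+$. Also, $(|z|-\lambda_h)^2+(hz)_+$ is comparable to
$$\mathcal E(z,h):=(z^2-z_h^2)^2+|h|(z-z_h)^2.$$
This is immediate when $hz\le0$. When $hz>0$, the last term is comparable to $|h|$, and the claim follows by separating the cases $|z|\ge\lambda_h/2$ and $|z|<\lambda_h/2$.

Let $F^\star$ be the circulant gain with symbol $f^\star(\omega)=z_{h_\omega}$. For a symmetric admissible $S$, we have $C(S)=N^{-1}\sum_\omega\langle v_\omega,\chi(S,h_\omega)v_\omega\rangle$. The spectral theorem then gives
$$c\eta\,\mathcal E(S)\le C(S)-C(F^\star)\le K\mathcal E(S), \tag{5}$$
where $\mathcal E(S):=\|S^2-F^{\star2}\|_2^2+\|(S-F^\star)|H|^{1/2}\|_2^2$.

*Step 2: the antisymmetric part.* Write an admissible gain as $F=S+Z$, with $S$ symmetric and $Z$ antisymmetric. The gains $S+uZ$ are admissible for $|u|\le1$. By (4), $C^0(S+uZ)$ is even in $u$.

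Expand $\phi(z)=\sum\phi_{jk}\bar z^jz^k$, so that $C^0(F)=\sum\phi_{jk}\,\tau((F^\top)^jF^k)$. The series $\sum|\phi_{jk}|\rho^{j+k}$ is dominated coefficientwise by
$$m(\rho):=\phi(\mathrm i\rho)=\frac{4(3+\rho^2)}{1-\alpha-\beta\rho^2}.$$
The terms of degree two contribute exactly $m''(0)\|Z\|_2^2$ to the second derivative in $u$. A monomial of degree $k$ has second derivative at most $k(k-1)8^{2-k}\|Z\|_2^2$ in absolute value. Therefore
$$\frac{d^2}{du^2}C^0(S+uZ)\ge\bigl(2m''(0)-m''(1/8)\bigr)\|Z\|_2^2\ge c\|Z\|_2^2.$$
Indeed, $m''(\rho)/m''(0)=(1+3\xi\rho^2)/(1-\xi\rho^2)^3$ with $\xi=\beta/(1-\alpha)<1.2$, and this ratio is below $1.2$ at $\rho=1/8$.

The bracket in $C$ has second derivative at least $-K\|Z\|_2^2$. In its first derivative at $u=0$, only $\|F(H+F)\|_2^2$ contributes, and that derivative equals
$$\gamma\,\tau\bigl([H^2,S]Z\bigr)+2\gamma\,\tau\bigl([H,S^2]Z\bigr).$$
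Since $F^\star$ commutes with $H$, both commutators have $2$-norm at most $2\sqrt{\mathcal E(S)}$. For small $\eta$, it follows that
$$C(F)\ge C(S)-6\eta\sqrt{\mathcal E(S)}\,\|Z\|_2+c\|Z\|_2^2\ge C(S)-K\eta^2\mathcal E(S).$$
Together with (5), this gives $C(F)-C(F^\star)\ge c\eta\,\mathcal E(S)$. In particular, $F^\star$ is optimal. We now fix $\eta$.

*Step 3: lower bounds.* Suppose $F$ has radius $\kappa$. Then $p(\omega)=\langle v_\omega,Sv_\omega\rangle$ is a real trigonometric polynomial of degree at most $\kappa$, bounded by $1/8$ on the frequency grid. For $N\ge2\pi\kappa$, Bernstein's inequality $\|p'\|_\infty\le\kappa\|p\|_\infty$ yields $\|p\|_\infty\le1/4$ and $\|p'\|_\infty\le\kappa/4$.

Within distance $\lambda/\kappa$ of $\pi/2$, the polynomial $p$ thus stays within $\lambda/4$ of $p(\pi/2)$. The symbol $f^\star$ changes sign at $\pi/2$ and has modulus at least $\lambda/2$. So $|p-f^\star|\ge\lambda/4$ on one half of this window. For large $N$,
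$$\mathcal E(S)\ge\frac1N\sum_\omega|h_\omega|\,(p(\omega)-f^\star(\omega))^2\ge c\kappa^{-2}.$$

If $F$ is circulant, then $\mathcal E(S)=N^{-1}\sum_\omega\mathcal E(p(\omega),h_\omega)$. If $p$ has a zero, then $|p|\le\lambda/4$ on an interval of length $2\lambda/\kappa$, which gives $\mathcal E(S)\ge c/\kappa$. If $p$ has no zero, its sign differs from that of $f^\star$ on half the circle, and $\mathcal E(S)\ge c$.

*Step 4: upper bounds.* Let $\mathcal J$ be a Jackson kernel: an even, nonnegative trigonometric polynomial of degree at most $\kappa/2$, with $\int\mathcal J=1$ and $\int\omega^2\mathcal J\le K\kappa^{-2}$. Since $f^\star$ has bounded variation, $\int|\mathcal J*f^\star-f^\star|\le K/\kappa$. By (5), the symbol $\mathcal J*f^\star$ gives the circulant upper bound for large $N$.

For the other bound, put $b=\mathcal J*|f^\star|$ and $g=\mathcal J*\operatorname{sgn}\cos$, and let $\hat b,\hat g$ be the circulants with these symbols. The function $b$ is even and $\pi$-periodic, with $0\le b\le1/8$ and $\bigl|b-|f^\star|\bigr|\le K/\kappa$. The function $g$ is even, with $|g|\le1$ and $g(\omega+\pi)=-g(\omega)$. Hence $g(\omega)=\cos\omega\;\tilde g(\sin^2\omega)$ for a real polynomial $\tilde g$.

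We complete $\hat g$ to an involution by spectral factorization, as in the design of two-channel filters (Daubechies, 1988). The even polynomial $1-(1-y^2)\tilde g(y^2)^2$ is nonnegative on $\mathbb R$. It therefore equals $q(\mathrm iy)q(-\mathrm iy)$ for a real polynomial $q$ of degree at most $\kappa/2$. Set
$$\Theta=\operatorname{diag}((-1)^j),\qquad\Omega=(U-U^{-1})/2,\qquad X=\hat g+\Theta q(\Omega),\qquad S=-\hat bX.$$
For even $N$, the matrix $\Theta$ anticommutes with $\Omega$ and $\hat g$, and commutes with $\hat b$. Thus $X$ is symmetric and $X^2=\hat g^2+q(-\Omega)q(\Omega)=I$. The gain $S$ is symmetric, admissible and of radius $\kappa$, and $\|S^2-F^{\star2}\|=\|\hat b^2-F^{\star2}\|\le K/\kappa$.

Let $\Gamma=\operatorname{sgn}H$. Then $S-F^\star=-\hat b(X-\Gamma)-(\hat b-|F^\star|)\Gamma$, and the last term has norm at most $K/\kappa$. The product of $\Theta$ and a circulant has trace zero, so
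$$\|(X-\Gamma)|H|^{1/2}\|_2^2=2\tau(|H|)-2\tau(\hat gH)\;\xrightarrow[N\to\infty]{}\;\Bigl(1-\int\mathcal J\cos\Bigr)\frac1\pi\int|h_\omega|\,d\omega\le K\kappa^{-2}.$$
Hence $\mathcal E(S)\le K\kappa^{-2}$ for large even $N$, and (5) completes the proof. ∎

### B.3 The embedding of games

Constants in this subsection can be computed from $\Phi$, or from $G$.

**Proof of Lemma 2.** For a schedule $v$, let $C_v(X)$ be its cost under the gain $\lambda X$. Under this gain, $\mathcal Q(Y)=(3+\lambda^2)\|Y\|_2^2$. Let $\mathcal K$ be the cone generated by the functions $C_v$ and by constants of either sign. All coefficients below are algebraic and independent of $N$.

For every $Y$, we have $\|U^{\pm1}Y\|_2=\|Y\|_2$ and $\|P^+Y\|_2^2+\|P^-Y\|_2^2=\|Y\|_2^2$. Sum $C_{v'}$ over all schedules $v'$ obtained from $v$ by changing the signs of its letters $P^\pm$. Removing factors from the left in each term of (1) shows that this sum is a constant. Thus $-C_v\in\mathcal K$, and $\mathcal K$ is a linear space.

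Let $v$ spell a word $w$ of length $T\ge2$, so that its closed loops multiply to $(2\lambda)^Tw$. Obtain $v^1$, $v^2$ and $v^{12}$ by replacing its first letter, its last letter, or both, by the null mode. In the alternating sum below, a term of (1) cancels unless its product contains both positions. Hence
$$C_v-C_{v^1}-C_{v^2}+C_{v^{12}}=\gamma^T(2\lambda)^{2T}(3+\lambda^2)\|w\|_2^2.$$
It follows that $-\Phi=\text{const}+\sum_v\pi_vC_v$, with computable $\pi_v\ge0$. We may assume $\sum\pi_v>0$, because the all-null schedule has constant cost. Take $\theta=1/\sum\pi_v$, and let $\Sigma^1$ play $v$ with probability $\theta\pi_v$. This proves the identity.

For the inequality, assume $\delta>0$. At most $\delta N$ singular values of $F-\lambda X$ exceed $\sqrt\delta$. Removing them gives a matrix $F'$ with
$$\|F'-\lambda X\|\le\sqrt\delta,\qquad\operatorname{rank}(F-F')\le\delta N.$$
The cost $C^1(F)$ is a finite nonnegative combination of terms $\|p(F)\|_2^2$, where each $p$ is a product of factors affine in $F$. The difference $p(F)-p(F')$ has rank at most $K\delta N$. Let $\Pi$ be the orthogonal projection onto its kernel. Then
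$$\|p(F)\|_2^2\ge\|p(F')\Pi\|_2^2\ge\|p(F')\|_2^2-K\delta\,\|p(F')\|^2\ge\|p(\lambda X)\|_2^2-K\sqrt\delta.$$
Summing over the terms completes the proof. ∎

Telescoping in (2) gives, for any two pairs of the same size,
$$|\Phi(X,V)-\Phi(X',V')|\le K\bigl(\|X-X'\|_2+\|V-V'\|_2\bigr). \tag{6}$$

**Proof of Lemma 3.** (a) Summing over one sign at a time shows that
$$\sum_{\mathsf a}(L^x_{\mathsf a})^\top L^x_{\mathsf a}=I,\qquad\sum_{\mathsf b}R^y_{\mathsf b}(R^y_{\mathsf b})^\top=I.$$
These families are therefore POVMs. Since $\Phi>0$, we have $W\ne0$. Let $\psi$ be the unit vector proportional to $\sum W_{jk}\,e_j\otimes e_k$. On this state, the two POVMs give the answers $(\mathsf a,\mathsf b)$ with probability
$$\|(L^x_{\mathsf a}\otimes(R^y_{\mathsf b})^\top)\psi\|^2=\|L^x_{\mathsf a}WR^y_{\mathsf b}\|_2^2\big/\|W\|_2^2.$$
Hence $\Phi(X,V)\le(2\operatorname{val}_n(G)-1)\|W\|_2^2$, which proves (a).

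(b) Regard the measurements as real symmetric projections on $\mathbb R^d$, with $d=2n$. Define an $\ell$-periodic sequence of involutions by
$$Y_0=Y_1=I,\qquad Y_2=Y_4=\dots=Y_{\ell-1}=-I,$$
$$Y_{k(x,j)}=\sum_{\mathsf a}\mathsf a_j\Pi^x_{\mathsf a},\qquad Y_{k'(y,j)}=\sum_{\mathsf b}\mathsf b_j\Xi^y_{\mathsf b}.$$
Let $\Lambda$ be a multiple of $\ell$, and let $U_\Lambda$ be the shift on $\mathbb Z_\Lambda$. On $\mathbb R^d\otimes\mathbb R^\Lambda$, put
$$X_\circ=\sum_{l\in\mathbb Z_\Lambda}Y_l\otimes e_le_l^\top,\qquad V_\circ=I_d\otimes U_\Lambda.$$
Then $V_\circ^{-k}X_\circ V_\circ^k=\sum_lY_{l+k}\otimes e_le_l^\top$, so all matrices in (2) are block diagonal in $l$.

If $\ell$ does not divide $l$, then $Y_l$ or $Y_{l+1}$ equals $-I$, and the block of $W$ vanishes. If $\ell$ divides $l$, the blocks of $W$, $L^x_{\mathsf a}$ and $R^y_{\mathsf b}$ are $I$, $\Pi^x_{\mathsf a}$ and $\Xi^y_{\mathsf b}$. Losing answers contribute nothing, and $\sum_{\mathsf a,\mathsf b}\|\Pi^x_{\mathsf a}\Xi^y_{\mathsf b}\|_2^2=1$. Thus $\Phi(X_\circ,V_\circ)=1/\ell$.

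Tile the ring with groups of $d$ consecutive arcs of length $\Lambda$, and place a copy of $X_\circ$ on each group. Fewer than $d\Lambda$ agents remain. They form one more arc, on which we put $X=I$, so that $W=0$ there. Closing all the arcs gives a matrix $V$ that equals $V_\circ$ on each group. By (3) and (6),
$$\Phi(X,U)\ge\frac{1-d\Lambda/N}{\ell}-K\sqrt{2/\Lambda+2/N}.$$
Choose $\Lambda$, depending only on $G$, so that $K\sqrt{2/\Lambda}<1/(4\ell)$. The right side then exceeds $3/(4\ell)$ for large $N$, and $X$ has radius $2\Lambda n$. ∎

**Proof of Theorem 2.** Apply Lemma 2 to the functional (2). Let $\Sigma_G$ run $\Sigma^0$ with probability $1-\eta$ and $\Sigma^1$ with probability $\eta$, where the rational $\eta\le1/2$ is chosen below. Put
$$c_G=(1-\eta)c_0+\eta c_1,\qquad\epsilon_G=\eta\theta/(4\ell).$$
For every involution $X$, the gain $\lambda X$ is admissible and costs $c_G-\eta\theta\,\Phi(X,U)$. Part (a) therefore follows from Lemma 3(b), provided $K_G\ge2\Lambda$.

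Suppose now that $F$ costs at most $c_G-\epsilon_G$. Put $X=X(F)$ and $\delta=\|F-\lambda X\|_2$. Since $C^1\ge0$, we have $C^0(F)-c_0\le K\eta$, so Lemma 1 gives $\delta\le K\sqrt\eta$. We take $\eta$ small enough that $\delta\le1$. Since $C^0\ge c_0$, we also have $C^1(F)\le c_1-\theta/(4\ell)$. Lemma 2 then yields
$$\Phi(X,U)\ge\frac1{4\ell}-K\eta^{1/4}, \tag{7}$$
and the right side is positive for small $\eta$.

If $F$ is circulant, so is $X$. Then $P_k^\pm=P^\pm$ for all $k$, so $W=0$ and $\Phi(X,U)=0$. This contradicts (7) and proves (c).

For (b), let $F$ have radius $\kappa$, and put $\Lambda'=\nu(\kappa+1)$ for an integer $\nu$ chosen below. If $N<2\Lambda'$, then (7) and Lemma 3(a) give $\operatorname{val}_{2\Lambda'}(G)>1/2$.

Otherwise, split the ring into arcs with lengths in $[\Lambda',2\Lambda')$, and rotate the partition uniformly at random. Each edge is cut with probability at most $1/\Lambda'$. Two agents within distance $\kappa$ are thus separated with probability at most $1/\nu$. For some rotation, the block-diagonal part $F'$ of $F$ satisfies
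$$\|F-F'\|_2\le\|F\|_2/\sqrt\nu\le2/\sqrt\nu.$$
The involution $X'=X(F')$ is block diagonal, and $\lambda X'$ is at least as close to $F'$ as $\lambda X$ is. Hence $\lambda\|X-X'\|_2\le2(\delta+2/\sqrt\nu)$. Let $V$ close the arcs. By (3), (6) and (7),
$$\Phi(X',V)\ge\frac1{4\ell}-K\bigl(\eta^{1/4}+\nu^{-1/2}\bigr).$$
None of the constants depends on $\eta$ or $\nu$. We can therefore compute $\eta$ and $\nu$ from $G$ so that the right side is positive. Some block of $(X',V)$ then has $\Phi>0$, and Lemma 3(a) gives $\operatorname{val}_{2\Lambda'}(G)>1/2$. Take $K_G=\max(2\Lambda,2\nu)$. ∎

### B.4 The worst-case radius

**The form of the Fact.** In the halting case, Ji et al. (2020, Sections 1.2 and 12.2) give a finite-dimensional strategy that wins with probability one and is projective and consistent (their Definition 5.11). Consistency means that $(M\otimes I)\psi=(I\otimes M)\psi$ for every measurement operator $M$.

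Write the state $\psi$ as a matrix $\Psi$. Consistency reads $M\Psi=\Psi M^\top$, so every $M$ preserves the range of $\Psi$. For losing answers to questions of positive probability,
$$0=\Pi^x_{\mathsf a}\Psi(\Xi^y_{\mathsf b})^\top=\Pi^x_{\mathsf a}\Xi^y_{\mathsf b}\Psi.$$
Restricting to the range of $\Psi$ gives a perfect tracial strategy. Recoding answers as sign strings, and rejecting unused strings, does not change any $\operatorname{val}_n$.

**Proof of Theorem 3.** (a) In (1), replace $U$ by an arbitrary orthogonal matrix $V$. For admissible gains, telescoping shows that the cost is Lipschitz in $V$ for $\|\cdot\|_2$, with an absolute constant.

Tile a ring of size $N\ge n$ by arcs of length $n$. Use an optimal gain of the $n$-ring on each arc, and the zero gain on the remainder. By (3),
$$C_N^\star\le C^\star_{N,n}\le C_n^\star+K\bigl(n^{-1/2}+n/N\bigr). \tag{8}$$
Letting $N\to\infty$ and then $n\to\infty$ gives $\limsup C_N^\star\le\liminf C_n^\star$, so the limit exists.

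Given $\epsilon$, choose $n$ such that $Kn^{-1/2}\le\epsilon$ and $|C_N^\star-C_\infty^\star|\le\epsilon$ for all $N\ge n$. By (8), radius $n$ loses at most $4\epsilon$ on rings of size at least $n'=\lceil\max(n,Kn/\epsilon)\rceil$. On smaller rings, radius $n'$ is no restriction. Thus $\operatorname{gap}_\Sigma(\kappa)\to0$ for each system.

To make this uniform, truncate (1) at time $T$. The error tends to zero as $T\to\infty$, uniformly over systems, ring sizes and admissible gains. The truncated cost is a linear combination of the normalized traces of finitely many words in $F,F^\top,U,U^{-1}$. These traces are at most $1$ in absolute value. The coefficients do not depend on $N$ and are bounded in terms of $T$ alone.

Consequently, there are finitely many systems such that the cost of any system is within $\epsilon/4$ of the cost of one of them, uniformly in $N$ and admissible $F$. A radius that gives gap at most $\epsilon/2$ for these systems gives gap at most $\epsilon$ for all systems.

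For the remaining parts, note that the statement $\operatorname{val}_n(G)\le1/2$ is a first-order sentence over the reals. It is therefore decidable from $(n,G)$, by the Tarski–Seidenberg theorem.

(b) We may assume that $f$ is nondecreasing. For a computable sequence of machines $\mathcal M_1,\mathcal M_2,\dots$, write $G_j=G(\mathcal M_j)$ and
$$n_j=j+\max_{i\le j}\lceil1/\epsilon_{G_i}\rceil,\qquad d_j=K_{G_j}\bigl(f(n_{j+1})+1\bigr).$$
Computing these numbers requires only the descriptions of the machines. By Kleene's recursion theorem, we can thus choose the sequence so that $\mathcal M_j$ computes $d_j$ and then halts if and only if $\operatorname{val}_{d_j}(G_j)\le1/2$.

If $\mathcal M_j$ did not halt, the Fact would give $\operatorname{val}_{d_j}(G_j)\le1/2$, and it would halt after all. So it halts. Hence $\operatorname{val}_{d_j}(G_j)\le1/2$, and $G_j$ has a perfect tracial strategy.

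By Theorem 2(b), every gain of radius $f(n_{j+1})$ costs more than $c_{G_j}-\epsilon_{G_j}$ in $\Sigma_{G_j}$. By Theorem 2(a), the optimum is at most $c_{G_j}-3\epsilon_{G_j}$ for large $N$. For $n_j\le n<n_{j+1}$, it follows that
$$\operatorname{gap}_{\Sigma_{G_j}}(f(n))\ge2\epsilon_{G_j}>1/n_j\ge1/n.$$
The sequence $(n_j)$ is strictly increasing, so $\kappa^\star(1/n)>f(n)$ for all $n\ge n_1$.

(c) Suppose such an algorithm exists. Given a machine $\mathcal M$, put $G=G(\mathcal M)$ and compute a radius $\kappa$ with $\operatorname{gap}_{\Sigma_G}(\kappa)\le\epsilon_G$. If $\mathcal M$ halts, then $C^\star_{N,\kappa}\le c_G-2\epsilon_G$ for large $N$, so $\operatorname{val}_{K_G(\kappa+1)}(G)>1/2$. If $\mathcal M$ does not halt, this value is at most $1/2$. Testing the inequality would decide the halting problem.

(d) If $\mathcal M$ halts, then $C_\infty^\star\le c_G-3\epsilon_G$ for $\Sigma_G$. If it does not, Theorem 2(b) applies to every gain on every ring, and $C_\infty^\star\ge c_G-\epsilon_G$. An approximation to within $\epsilon_G/2$ would again decide the halting problem.

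Finally, Theorem 2(b) holds for gains of any norm, and the gains in Theorem 2(a) remain available when the norm bound is removed. The proofs of (b) and (c) therefore apply unchanged to unconstrained gains. ∎
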